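# Efficient Estimation of Sparse Pauli–Lindblad Noise with Constant Error Density and Power-Law Weight Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

When every qubit of a large device fails at a constant rate, the Pauli error distribution has extensive entropy and is far from sparse. Its generator can still be sparse. We give a polynomial-time algorithm that learns an $n$-qubit Pauli–Lindblad channel with $s$ unknown generators of unbounded weight, to error $\epsilon$ in the $1$-norm of the rates and hence $2\epsilon$ in diamond norm. We assume that, apart from arbitrary errors of bounded total rate, the rates through each qubit have a bounded $\alpha$-th moment in the weight, for any fixed $\alpha>0$. State preparation and measurement errors may be unknown, correlated and of constant rate per qubit, provided that they arise from independent bit-flip mechanisms obeying the same moment bound. The algorithm uses $s^{O(1)}n^2\epsilon^{-2}\log n$ nonadaptive shots, each with ideal single-qubit rotations and at most one application of the channel. It needs no geometry, minimum rate or short-time evolution. Without the moment bound, a bounded rate per qubit still suffices to list at most $2s+1$ Paulis that include every significant generator. The key step averages eigenvalues that can lie individually far below the sampling noise.

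## I. Introduction

Error correction and error mitigation both benefit from an accurate model of the noise in a device. The most valuable entries of such a model are often the unexpected ones, such as an error that strikes many distant qubits together. A characterization protocol should find these errors without being told where to look, and should remain efficient as the device grows.

Harper, Yu and Flammia [1], building on Flammia and Wallman [2], addressed this problem for Pauli channels with few nonzero error probabilities. Their guarantee assumes a random support, a minimum probability, and an oracle returning any eigenvalue with Gaussian noise. They asked whether these assumptions can be relaxed, what shallow circuits can achieve, and how to treat very large devices.

The last question meets two obstacles. First, at a constant error rate per qubit, every individual Pauli error typically has probability $e^{-\Omega(n)}$. Sparsity of the probabilities then fails, and additive estimates of each probability [3,4] carry little information. Second, state preparation and measurement (SPAM) errors, together with the channel itself, attenuate the signal of a weight-$w$ eigenvalue by $e^{-\Omega(w)}$. Almost no eigenvalue can be measured efficiently.

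The sparse Pauli–Lindblad model [5] removes the first obstacle. It describes the noise by a short list of errors that occur independently, as do the detector error models used in decoding [6]. Its usual learning protocol, however, starts from a known list of low-weight errors. Efficient structure learning is available for local Pauli noise [7] and for $k$-local Lindbladians at fixed $k$ [8,9]. Recent algorithms also handle generators of arbitrary weight [10–13], but they control the evolution time. The noise accumulated in one clock cycle of a device has no such adjustable parameter.

Here we consider a fixed channel, with a constant error rate per qubit and unknown generators of unbounded weight. To our knowledge, no polynomial bound on either shots or running time has been published for this problem.

### A. Main Results

Let $r_y$ be the rate of the Pauli error $y$, and let $|y|$ be its weight. Suppose that at most $s$ rates are nonzero. Suppose also that, after removing errors of bounded total rate,

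$$\sum_{y\text{ acting on }i} r_y\,|y|^{\alpha}=O(1)\qquad\text{for every qubit } i, \tag{1}$$

where $\alpha>0$ is an arbitrarily small constant. The SPAM errors are bit flips caused by independent mechanisms, which need not be sparse but must obey the same moment bound.

Theorem 1 shows that all rates can then be learned to total error $\epsilon$ with $s^{O(1)}n^2\epsilon^{-2}\log n$ shots in random product bases, and in polynomial time. Setting $\alpha=0$ in (1) would say only that each qubit has a bounded error rate. Thus any power-law decay in the size of the errors is enough.

Theorem 2 shows that locating the generators, up to a list of size $2s+1$, takes polynomial time even for $\alpha=0$. Theorem 3 returns to the sparse channels of Ref. [1]. It learns them in polynomial time under our SPAM model, with no assumption on the support or on the smallest probability. Proposition 1 shows that the exponent of $s$ in Theorem 1 must grow with the noise strength, for any protocol.

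Section II fixes notation and reviews related methods, and Sec. III explains the algorithm informally. Section IV states the guarantees. The algorithm is specified in Sec. V and analyzed in Secs. VI and VII. Section VIII lists what remains open.

## II. Notation and Background

We identify $\Sigma=\{I,X,Y,Z\}$ with $\mathbb F_2^2$, so that Paulis modulo phase are strings $y\in\Sigma^n$ and $0$ is the identity. The support of $y$ is the set of its nonidentity positions. Let $\chi_y(a)=(-1)^{\langle a,y\rangle}$, where $\langle\cdot,\cdot\rangle$ is the symplectic product. The Walsh–Hadamard transform is

$$\hat f(a)=\sum_y f(y)\chi_y(a).$$

A Pauli channel with error distribution $p$ has eigenvalues $\lambda(a)=\hat p(a)$. Logarithms are natural unless a base is shown.

A *rate vector* is a nonnegative function $r$ on $\Sigma^n\setminus\{0\}$. The *Pauli–Lindblad channel* $\mathcal E_r$ applies each Pauli $y$ independently with probability $(1-e^{-2r_y})/2$. Its eigenvalues satisfy

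$$\log\lambda_r(a)=\sum_y r_y\,(\chi_y(a)-1). \tag{2}$$

Changing one factor of the channel at a time gives $\|\mathcal E_r-\mathcal E_v\|_\diamond\le2\|r-v\|_1$.

For a function $f$ on $\Sigma^n$, the marginal $f^{(j)}$ on $\Sigma^j$ sums $f$ over the last $n-j$ letters. For rate vectors we drop the identity entry. The first $j$ qubits of $\mathcal E_r$ then undergo $\mathcal E_{r^{(j)}}$.

**Experiments.** In a *channel shot*, we choose $b\in\{X,Y,Z\}^n$ uniformly, prepare the corresponding product of $+1$ eigenstates, apply the channel once, and measure in the basis $b$. If the channel applies the error $e$, the outcome bits are

$$x_i=\langle b_i,e_i\rangle\oplus\zeta_i .$$

The random string $\zeta$ describes the SPAM errors. It is independent of $b$ and $e$, and the single-qubit rotations are otherwise ideal. A *reference shot* omits the channel and has the same law of $\zeta$. Different shots are independent.

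Let $b_A$ equal $b$ on a set $A$ and $I$ elsewhere. A shot has *signal* $\Lambda$ if

$$\mathbb E\big[(-1)^{\sum_{i\in A}x_i}\,\big|\,b\big]=\Lambda(b_A)\qquad\text{for all }A .$$

Reference shots have signal $S(a)=\mathbb E(-1)^{\sum_{i\in\operatorname{supp}a}\zeta_i}$, and channel shots have signal $S\lambda$. For a known rate vector $v$, we can sample an error of $\mathcal E_v$ classically and add its flips to a fresh reference shot. This gives a *synthetic shot* with signal $S\lambda_v$.

**Related methods.** By (2), the logarithms of the eigenvalues form the transform of a sparse function, and those of weight $O(\log s)$ are measurable. Such coefficients determine a sparse function, but the stability estimates of Wigderson and Yehudayoff [14] and of Lee, Jiang and Sharma [15] lose a factor $s^{O(\log s)}$.

For a sparse *distribution* observed through known independent bit flips, Lovett and Zhang [16] improved on this loss, and De, Saks and Tang [17] obtained a polynomial bound. Their arguments use the product form of the noise. In our problem the noise that hides one generator consists largely of the other generators, which are unknown and act on many qubits at once. For arbitrary Pauli channels with known depolarizing SPAM, O'Donnell and Sharma [4] obtain complexity $\exp(O(n^{1/3}))$ at fixed additive accuracy.

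We borrow several tools. The search over prefixes follows Refs. [2,3,18]. The triangular tests in Step 1 are the partial identifications of Ref. [14], and our acceptance rule is a Christoffel-function test [19]. Attenuated indicator functions appear in Ref. [17]. We also use a determinant argument familiar from barycentric spanners [20], stochastic approximation [21] and decoupling [22]. Our main technical steps are Lemma 2, which chooses the attenuation separately on each qubit, and Lemma 5, which bounds its cost under correlated noise. All the statements we need from these methods are proved below.

## III. Algorithm Overview

*Step 1: Listing.* We grow candidate generators one qubit at a time, using only low-weight eigenvalues. These determine a positive semidefinite moment matrix of rank at most $s+1$. Positivity supplies a test that no significant generator fails. The rank bound prevents more than $2s+1$ candidates from passing it. No rate is estimated at this stage, so errors do not accumulate as the strings grow.

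*Step 2: Choosing probes.* To estimate the rates, we need statistics that separate the candidates stably. Testing the exact letter on a qubit costs a constant factor in variance, so only $O(\log s)$ such tests are affordable. We use instead the soft test

$$\varphi_{y,\delta}(z)=\prod_{i:\,z_i\ne y_i}(1-\delta_i),\qquad \delta\in[0,1]^n, \tag{3}$$

and call $\delta$ a *probe*. Let $w_\delta$ be the product distribution in which $a_i$ equals each of $X,Y,Z$ with probability $\delta_i/4$. Then

$$\varphi_{y,\delta}(z)=\mathbb E_{a\sim w_\delta}\,\chi_y(a)\chi_z(a), \tag{4}$$

so a soft test is an average of transform coefficients.

Under (1), a suitably normalized average over $w_\delta$ has variance $\exp(O(1+\sum_i\delta_i^{1+\alpha}))$. Weak probes are therefore cheap. For example, $\delta_i=n^{-1/(1+\alpha)}$ has constant cost, although it involves eigenvalues of weight about $n^{\alpha/(1+\alpha)}$. We prove that probes with $\sum_i\delta_i^{1+\alpha}=O(\log s)$ always separate the candidates, with only polynomial loss.

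*Step 3: Matching moments.* We cannot take logarithms of these eigenvalues, since we can measure only their averages. We therefore adjust a model until its synthetic shots reproduce the averages of the channel shots. The update is a stochastic gradient step for a strongly convex function. Adding one qubit at a time keeps the normalization accurate enough to control the variance.

## IV. Recovery guarantee at constant noise density

Fix constants $0<\alpha\le1$ and $\gamma\ge1$. Throughout, $s\ge2$ and $\epsilon,\beta,\theta\in(0,1)$. The algorithm knows $n,s,\alpha,\gamma$.

**Assumptions 1.**

- **A1** *(Sparse generator.)* The channel is $\mathcal E_r$, where $r$ has at most $s$ nonzero entries.
- **A2** *(Bounded density.)* There are rate vectors $r',r''$ with $r=r'+r''$ such that
$$\max_i\sum_{y:\,y_i\ne I}r'_y|y|^\alpha\le\gamma,\qquad\|r''\|_1\le\gamma .$$
- **A3** *(SPAM.)* For each nonempty set $J$ of qubits, an independent mechanism flips all outcomes in $J$ with probability $(1-e^{-2\sigma_J})/2$. The unknown rates $\sigma_J\ge0$ satisfy
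$$\max_i\sum_{J\ni i}\sigma_J|J|^\alpha\le\gamma .$$

**Theorem 1.** *Under Assumptions 1, there is a constant $C=C(\alpha,\gamma)$ such that Algorithms 1–3 use at most*

$$N=s^{C}n^2\epsilon^{-2}\log(2n/\beta)$$

*shots and $N\operatorname{poly}(n,s)$ classical time. With probability at least $1-\beta$, they return a rate vector $\tilde r$ with at most $2s+1$ nonzero entries such that*

$$\|\tilde r-r\|_1\le\epsilon,\qquad\|\mathcal E_{\tilde r}-\mathcal E_r\|_\diamond\le2\epsilon .$$

We count time in real arithmetic, treating symmetric eigenvalue problems and convex quadratic programs as polynomial-time operations. All shots can be collected before the classical processing begins.

**Theorem 2.** *Assume A1, and suppose only that $\sum_{y:y_i\ne I}r_y\le\gamma$ for all $i$ and $S(a)\ge e^{-2\gamma|a|}$ for all $a$. With $s^{O(\gamma)}n\theta^{-2}\log(2n/\beta)$ shots and polynomial processing, Algorithm 1 returns at most $2s+1$ strings. With probability at least $1-\beta$, they include every $y$ with $r_y\ge\theta$.*

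**Theorem 3.** *Assume A3, and let the channel be any Pauli channel whose error distribution $p$ has at most $s$ nonzero entries. With resources of the form given in Theorem 1, one can find $\tilde p$ with $\|\tilde p-p\|_1\le\epsilon$, with probability at least $1-\beta$.*

Assumption A2 permits $\Theta(n)$ errors per shot. It holds for suitable $\alpha$ and $\gamma$ whenever the rate, through each qubit, of errors with weight at least $w$ decays as some power of $w$. The part $r''$ additionally permits errors that affect the whole device at a constant rate. Assumption A3 includes independent readout or depolarizing errors with unknown, qubit-dependent constant rates, as well as correlated readout errors.

The next statement shows that the exponent must depend on $\gamma$. Its case $m=n$ shows that A1 cannot simply be dropped.

**Proposition 1.** *Let $s=2^m$ with $1\le m\le n$. Any protocol that learns every channel obeying A1 and A2 to error $\|\tilde r-r\|_1<1/2$, with probability at least $2/3$, needs at least $\frac23s^{2\gamma}$ channel uses. This holds even with ancillas, adaptivity and perfect SPAM.*

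*Proof.* Let $r'$ give rate $\gamma$ to each of $Z_1,\dots,Z_m$. Let $r''$ give rate $2^{1-m}$ either to every nonidentity $Z$-string of even weight on these qubits, or to every one of odd weight. The two rate vectors are at distance at least $1$.

The error distributions live on $\mathbb F_2^m$. By (2), their Fourier coefficients agree except at the full parity, where both lie in $[0,e^{-2\gamma m}]$. Their total variation distance is therefore at most $s^{-2\gamma}/2$. One sample of the error simulates one channel use, and the protocol must distinguish the two cases with advantage $1/3$. ∎

## V. Provable Recovery Algorithm

### A. Listing the generators

Given a finite set $\mathcal X$ of strings, we construct an indicator function $\psi_y$ for each $y\in\mathcal X$. Choose a position at which the strings are not all equal, and retain those having the least frequent letter that occurs there. Repeat until one string $y$ remains. Let $\psi_y$ indicate the conditions imposed. Then remove $y$ from $\mathcal X$ and start again.

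Each condition at least halves the retained set, so $\psi_y$ involves at most $\log_2|\mathcal X|$ positions. It equals $1$ at $y$ and vanishes on all strings removed later. Hence the matrix $(\psi_y(z))_{z,y\in\mathcal X}$ is triangular with unit diagonal. Write $\psi(z)$ for the vector $(\psi_y(z))_{y\in\mathcal X}$.

Let $\nu\ge0$ be a function on $\Sigma^n$ with at most $s+1$ nonzero values. Put $\ell=8(s+1)$ and $\tau=\theta/(4\ell^3)$.

> **Algorithm 1: Listing.** Start with $L$ containing the empty string. For $j=1,\dots,n$:
>
> 1. Set $\mathcal X=L\times\Sigma$ and construct the functions $\psi_y$.
> 2. Obtain a symmetric estimate $\tilde\Gamma$, with entrywise error at most $\tau/\ell$, of
> $$\Gamma=\sum_{z\in\Sigma^j}\nu^{(j)}(z)\,\psi(z)\psi(z)^T .$$
> 3. Replace $L$ by $\{y\in\mathcal X:\ \tilde\Gamma+\tau I\succeq\theta\,\psi(y)\psi(y)^T\}$. Abort if $|L|>2s+1$.

**Lemma 1.** *If the estimates have the stated accuracy, Algorithm 1 does not abort, and its output contains every $y$ with $\nu(y)\ge\theta$. Each round requires at most $\ell^6$ coefficients $\hat\nu(a)$ of weight at most $2\log_2\ell$, each to accuracy $\theta/(4\ell^4)$.*

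*Proof.* Inductively $|\mathcal X|\le\ell$. A product $\psi_y\psi_{y'}$ is either zero or the indicator of conditions on at most $2\log_2\ell$ positions. In the latter case it is an average of at most $\ell^4$ signed characters supported on those positions. This proves the last claim.

We have $\|\tilde\Gamma-\Gamma\|\le\tau$. If $\nu^{(j)}(y)\ge\theta$, then $\tilde\Gamma+\tau I\succeq\Gamma\succeq\theta\psi(y)\psi(y)^T$. Thus all prefixes of a significant string survive.

Suppose that $m$ strings survive, and let $Q$ be the principal submatrix of $(\psi_y(z))$ on them. Summing their acceptance inequalities and restricting to these indices gives

$$\theta\,Q^TQ\preceq m(\Gamma'+2\tau I),$$

where $\Gamma'$ is a principal submatrix of $\Gamma$ and has rank at most $s+1$. All but $s+1$ eigenvalues of $Q^TQ$ are therefore at most $2m\tau/\theta\le1/(2\ell^2)$. The others are at most $\operatorname{tr}Q^TQ\le\ell^2$. If $m\ge2(s+1)$, their product is less than $1$. This contradicts $\det Q=1$. ∎

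### B. Choosing the probes

Put $\kappa=1+1/\alpha$, so that $\kappa\ge2$ and $1/\kappa+1/(1+\alpha)=1$. For an integer $k\ge2$, call a probe *$k$-admissible* if

$$\sum_i\delta_i^{1+\alpha}\le200\,\kappa\log k .$$

**Lemma 2 (Weak probes detect sparse functions).** *Let $f:\Sigma^n\to\mathbb R$ have between $1$ and $k$ nonzero values. One can find, in time $\operatorname{poly}(n,k)$, a string $y$ and a $k$-admissible probe $\delta$ such that*

$$\Big|\sum_zf(z)\varphi_{y,\delta}(z)\Big|\ge k^{-2\kappa}\|f\|_1 .$$

*Proof.* For a nonzero function $g$, define

$$M(g)=\sum_z|g(z)|,\qquad W(g)=\sum_z|g(z)|^{1/(2\kappa)},\qquad\Phi(g)=\frac{M(g)}{W(g)^\kappa}.$$

Hölder's inequality gives $\Phi(f)^2\ge k^{-2\kappa}\|f\|_1$. For a function on a single point, $\Phi(g)^2=|g|$.

Given a letter $u_0$ and a strength $d\in[0,1]$, eliminate the first coordinate of $g$ by setting

$$g'(z)=g(u_0,z)+(1-d)\sum_{u\ne u_0}g(u,z).$$

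We claim that $u_0$ and $d$ can be chosen so that $g'\ne0$ and

$$\Phi(g')\ge\exp\big(d^{1+\alpha}/200\big)\,\Phi(g). \tag{5}$$

For each first letter $u$ occurring in the support, let $m_u$ and $w_u$ be the fractions of $M(g)$ and $W(g)$ that it carries.

*Case 1: some letter has $m_u/w_u^\kappa\ge21/20$.* Choose that letter and $d=1$. Then $\Phi$ is multiplied by $m_u/w_u^\kappa\ge e^{1/200}$.

*Case 2: every occurring letter has $w_u>(20m_u/21)^{1/\kappa}$.* Let $u_0$ maximize $m_u$, and put $t=1-m_{u_0}\le3/4$. Since $\kappa\ge2$,

$$\sqrt{1-t}+\sqrt t\le\sum_um_u^{1/\kappa}\le\sqrt{21/20}.$$

Squaring gives $2\sqrt{t(1-t)}\le1/20$, and so $\sqrt t\le1/20$. Subadditivity of $x^{1/\kappa}$ also gives

$$\omega:=\sum_{u\ne u_0}w_u\ge\tfrac12t^{1/\kappa}.$$

Choose $d=20\,t^{1/(1+\alpha)}$, which is at most $20\sqrt t\le1$. The triangle inequality and subadditivity yield

$$M(g')\ge(1-2t)M(g),$$

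$$W(g')\le\big(1-\omega+(1-d)^{1/(2\kappa)}\omega\big)W(g)\le e^{-d\omega/(2\kappa)}W(g).$$

Because $d\omega\ge10t$ and $t\le1/400$, we obtain

$$\Phi(g')/\Phi(g)\ge(1-2t)e^{5t}\ge e^{2t}.$$

Finally, $t=(d/20)^{1+\alpha}\ge d^{1+\alpha}/400$. This proves (5).

Eliminate all coordinates in turn, recording the chosen letters in $y$ and the strengths in $\delta$. The remaining number is $\sum_zf(z)\varphi_{y,\delta}(z)$. Multiplying the inequalities (5) gives

$$\|f\|_1\ge\Big|\sum_zf(z)\varphi_{y,\delta}(z)\Big|\ge\exp\Big(\frac1{100}\sum_i\delta_i^{1+\alpha}\Big)k^{-2\kappa}\|f\|_1 .$$

Both conclusions follow. ∎

The probe in Lemma 2 depends on $f$. A small collection of probes works for every $f$ supported on a given set $\mathcal X$ of at most $k$ strings. Define the matrix $K_\delta(y,z)=\varphi_{y,\delta}(z)$ on $\mathcal X$. It has unit diagonal, and (4) gives $f^TK_\delta f=\mathbb E_{w_\delta}\hat f(a)^2$. Put $\tau_0=k^{-4\kappa}/2$.

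> **Algorithm 2: Probe design.** Set $D=\tau_0I$. While $D$ has a unit eigenvector $f$ with eigenvalue below $2\tau_0$, apply Lemma 2 to $f$, record the probe $\delta$, and add $K_\delta$ to $D$. Return the recorded probes and the uniform mixture $w$ of their distributions $w_\delta$.

**Lemma 3.** *Algorithm 2 records $O(\kappa k\log k)$ probes, all $k$-admissible. For a constant $C_1=C_1(\alpha)>0$ and every real $f$ supported on $\mathcal X$,*

$$\mathbb E_{a\sim w}\hat f(a)^2\ge k^{-C_1}\|f\|_2^2 . \tag{6}$$

*Proof.* In each round, (4), Cauchy–Schwarz and Lemma 2 give

$$f^TK_\delta f\ge k^{-4\kappa}=2\tau_0>f^TDf .$$

Thus $D^{-1/2}K_\delta D^{-1/2}$ is positive semidefinite with an eigenvalue at least $1$, and the update at least doubles $\det D$. After $R$ rounds, the diagonal entries of $D$ equal $\tau_0+R$. Hence $2^R\le(1+R/\tau_0)^k$, which implies $R=O(\kappa k\log k)$. At termination, the average of the recorded matrices is at least $(\tau_0/R)I$. ∎

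### C. Measuring a probe

Choose positive normalizations $c_i(P)$ for $P\in\{X,Y,Z\}$, and let $c(a)=\prod_{i\in\operatorname{supp}a}c_i(a_i)$. From a shot $(b,x)$, we can compute in time $O(n)$ the statistic

$$G_{\delta,y}(b,x)=\prod_i\Big[1-\tfrac34\delta_i+\tfrac34\delta_i\,c_i(b_i)\,(-1)^{x_i+\langle b_i,y_i\rangle}\Big].$$

Expanding the product shows that, for a shot with signal $\Lambda$,

$$\mathbb E\,G_{\delta,y}=\mathbb E_{a\sim w_\delta}\big[c(a)\chi_y(a)\Lambda(a)\big]. \tag{7}$$

We will choose $c$ to cancel the single-qubit decay in $\Lambda$. What remains comes from mechanisms that meet the support of $a$ more than once. Given numbers $\rho_J\ge0$, define

$$H_\rho(A)=\sum_J\rho_J\,(|J\cap A|-1)_+ .$$

**Lemma 4 (Variance of a probe).** *Let $B=6\gamma+3$. Suppose that $\sum_{J\ni i}\rho_J|J|^\alpha\le2\gamma$ and $c_i(P)\le e^B$ for all $i,P$, and that*

$$c(a)|\Lambda(a)|\le\exp\big(B+4H_\rho(\operatorname{supp}a)\big)\qquad\text{for all }a. \tag{8}$$

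*Then $\mathbb E\,G_{\delta,y}^2\le k^{C_2}$ for every $y$ and every $k$-admissible $\delta$, where $C_2=C_2(\alpha,\gamma)>0$.*

The proof is in Sec. VII. To verify (8), write $\lambda_{v,i}(P)$ for the eigenvalue of $\mathcal E_v$ at the single-qubit Pauli $P$ on qubit $i$. Let $m_y$ count the positions where $a$ and $y$ anticommute. By (2),

$$\log\frac{\lambda_v(a)}{\prod_i\lambda_{v,i}(a_i)}=4\sum_yv_y\lfloor m_y/2\rfloor\ \in\ \big[0,\,4H_v(\operatorname{supp}a)\big]. \tag{9}$$

Here $H_v$ assigns to $J$ the total rate of the strings with support $J$. In the same way, if $S_i$ is the single-qubit reference signal, then A3 gives

$$0\le\log\frac{S(a)}{\prod_{i\in\operatorname{supp}a}S_i}\le4H_\sigma(\operatorname{supp}a),\qquad S_i\ge e^{-2\gamma}. \tag{10}$$

### D. Fitting the rates

Set

$$k=2s+2,\qquad V=k^{C_2},\qquad\mu=e^{-B}k^{-C_1},$$

$$\theta=\frac{\epsilon\mu}{100\,sk\sqrt V},\qquad T=\Big\lceil\frac{2\cdot10^4\,k^2V}{\mu^2\epsilon^2}\Big\rceil . \tag{11}$$

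Let $L$ be the list of Theorem 2 at threshold $\theta$, with $2\gamma$ in place of $\gamma$. Let $L_j$ consist of its length-$j$ prefixes and the identity. From reference shots, obtain estimates with $|\log\tilde S_i-\log S_i|\le1/n$.

> **Algorithm 3: Moment matching.** Start with the empty rate vector $u$ on zero qubits. For $j=1,\dots,n$, using only the first $j$ qubits of each shot:
>
> 1. Find a decomposition $u=u'+u''$ as in A2. Set $c_i(P)=1/(\tilde S_i\lambda_{u',i}(P))$ for $i<j$, and $c_j(P)=1/\tilde S_j$.
> 2. Let $\mathcal K_j$ be the set of rate vectors $v$ supported on $L_j$ that obey A2 and $\|v^{(j-1)}-u\|_1\le1$. Abort if it is empty.
> 3. Run Algorithm 2 on $L_j$.
> 4. Start at any $v\in\mathcal K_j$. For $t=2,\dots,T+1$, draw a uniformly random recorded probe $\delta$, a fresh channel shot, and a fresh synthetic shot for $v$. For $y\in L_j\setminus\{0\}$, set
> $$g_y=(G_{\delta,y}-G_{\delta,0})(\text{synthetic})-(G_{\delta,y}-G_{\delta,0})(\text{channel}).$$
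> Replace $v$ by the Euclidean projection of $v-\frac2{\mu t}g$ onto $\mathcal K_j$.
> 5. Perform step 4 independently $O(\log(2n/\beta))$ times. Replace $u$ by an output that is within $1$-norm distance $\epsilon/3$ of more than half of the outputs. Abort if none exists.
>
> Return $\tilde r=u$.

With auxiliary variables for the decomposition and the absolute values, $\mathcal K_j$ is described by $O(n+s)$ linear constraints. Each projection is thus a convex quadratic program of polynomial size.

## VI. Proof of Main Theorem

We first establish the listing guarantee, on which the other two theorems rely.

*Proof of Theorem 2.* The hypothesis gives $\|r\|_1\le\gamma n$. Let $\nu$ equal $r$ away from the identity, and put $\nu(0)=\gamma n-\|r\|_1$. Then $\nu\ge0$ has at most $s+1$ nonzero values, and

$$\hat\nu(a)=\gamma n+\log\lambda_r(a).$$

Lemma 1 requests only weights $|a|\le d=2\log_2\ell$. For $A=\operatorname{supp}a$, the statistic

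$$3^{|a|}\,\mathbf 1[b_A=a]\,(-1)^{\sum_{i\in A}x_i}$$

is bounded by $3^d$ and has mean $\Lambda(a)$. Both $S(a)$ and $S(a)\lambda_r(a)$ are at least $e^{-4\gamma d}$. By Hoeffding's inequality, $s^{O(\gamma)}\theta^{-2}\log(2n/\beta)$ fresh shots determine the logarithm of their ratio to accuracy $\theta/(4\ell^4)$. This holds simultaneously for all requests in one round, except with probability $\beta/n$. A union bound over the rounds and Lemma 1 finish the proof. ∎

*Proof of Theorem 1.* By A2, the rate through each qubit is at most $2\gamma$. By (10), $S(a)\ge e^{-2\gamma|a|}$. Theorem 2 therefore supplies the list $L$, except with probability $\beta/3$. The estimates $\tilde S_i$ need $O_\gamma(n^2\log(2n/\beta))$ shots for the same failure probability. We condition on both successes.

Let $\bar r$ be the restriction of $r$ to $L$. It obeys A2, and

$$\|r-\bar r\|_1\le s\theta\le\epsilon/2 .$$

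We show inductively that round $j$ of Algorithm 3 returns a vector within $\epsilon/2$ of $v^*=\bar r^{(j)}$, except with probability $\beta/(3n)$. Taking a marginal cannot increase weights, so $v^*$ obeys A2. The induction hypothesis then places $v^*$ in $\mathcal K_j$. For $j=1$, the constraint involving $u$ is vacuous.

*Normalization.* Let $v\in\mathcal K_j$ and $a\in\Sigma^j$, and let $a^-$ be the first $j-1$ letters of $a$. By (2), deleting the last letter changes $\log\lambda_v$ by at most $4\gamma$. Replacing $v^{(j-1)}$ by $u$ changes it by at most $2$, and removing $u''$ changes it by at most $2\gamma$. Hence

$$|\log\lambda_v(a)-\log\lambda_{u'}(a^-)|\le6\gamma+2 .$$

Put $\rho_J=\sigma_J+\sum_{\operatorname{supp}y=J}u'_y$. Equations (9) and (10), with the accuracy of the $\tilde S_i$, give

$$e^{-B}\le c(a)S(a)\lambda_v(a)\le e^{B+4H_\rho(\operatorname{supp}a)}. \tag{12}$$

Also $c_i(P)\le e^{4\gamma+1}\le e^B$, and $\rho$ satisfies the moment bound of Lemma 4. That lemma therefore applies to synthetic shots for every $v\in\mathcal K_j$. It also applies to channel shots, since their eigenvalues $\lambda=\lambda_{r^{(j)}}$ obey $0<\lambda\le\lambda_{v^*}$. Conditional on any current iterate,

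$$\mathbb E\|g\|_2^2\le16kV. \tag{13}$$

*Drift.* By (7), the conditional mean of $g$ is $h(v)+\Delta$, where

$$h_y(v)=\mathbb E_w\big[cS\,(\chi_y-1)(\lambda_v-\lambda_{v^*})\big],\qquad\Delta_y=\mathbb E_w\big[cS\,(\chi_y-1)(\lambda_{v^*}-\lambda)\big].$$

The omitted generators have total rate at most $s\theta$, so $0\le\lambda_{v^*}-\lambda\le2s\theta\lambda_{v^*}$. Equation (7) and Lemma 4 give $\mathbb E_w[cS\lambda_{v^*}]\le\sqrt V$. It follows that

$$\|\Delta\|_2\le4s\theta\sqrt{kV}. \tag{14}$$

Let $f=v-v^*$ away from the identity, and choose $f(0)$ so that $f$ sums to zero. Then $f$ is supported on $L_j$, and $\hat f=\log\lambda_v-\log\lambda_{v^*}$. For positive $x,x'$, the mean value theorem gives

$$(x-x')(\log x-\log x')\ge\min(x,x')\,(\log x-\log x')^2 .$$

Using (12) and then (6), we conclude that

$$h(v)\cdot(v-v^*)=\mathbb E_w\big[cS\,\hat f\,(\lambda_v-\lambda_{v^*})\big]\ge e^{-B}\,\mathbb E_w\hat f^2\ge\mu\|v-v^*\|_2^2. \tag{15}$$

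*Convergence.* Let $e_t$ be the mean of $\|v-v^*\|_2^2$ before update $t$. Projection onto $\mathcal K_j$ cannot increase the distance to $v^*$. Moreover,

$$2|\Delta\cdot(v-v^*)|\le\mu\|v-v^*\|_2^2+\|\Delta\|_2^2/\mu .$$

Expanding the square in the update and using (13) and (15) gives

$$e_{t+1}\le\Big(1-\frac2t\Big)e_t+\frac{2\|\Delta\|_2^2}{\mu^2t}+\frac{64kV}{\mu^2t^2}.$$

Induction from $t=2$ yields

$$e_{t+1}\le\frac{\|\Delta\|_2^2}{\mu^2}+\frac{64kV}{\mu^2t}.$$

By (11) and (14), the final iterate thus satisfies

$$\mathbb E\|v-v^*\|_1^2\le\frac{16s^2\theta^2k^2V}{\mu^2}+\frac{64k^2V}{\mu^2T}\le\frac{\epsilon^2}{144}.$$

Markov's inequality places each run within $\epsilon/6$ of $v^*$ with probability at least $3/4$. Except with probability $\beta/(3n)$, more than half of the runs are this accurate. Each of those qualifies in step 5. Any qualifying output is within $\epsilon/3$ of one of them, and hence within $\epsilon/2$ of $v^*$. This completes the induction.

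At $j=n$ we obtain $\|\tilde r-r\|_1\le\epsilon$, which implies the diamond-norm bound. Algorithm 3 uses $O(nT\log(2n/\beta))$ shots. Both $T$ and $\theta^{-2}$ are at most $s^{O(1)}/\epsilon^2$, with exponents depending only on $\alpha$ and $\gamma$. Adding the shots for the list and the $\tilde S_i$ gives the stated resources. ∎

*Proof of Theorem 3.* Apply Algorithm 1 to $\nu=p$, with a threshold $\theta$ chosen below. Each requested coefficient $\hat p(a)$ has modulus at most $1$ and is the ratio of the channel signal to $S(a)\ge e^{-2\gamma|a|}$. The shot count in Theorem 2 therefore still applies. Let $\bar p$ be the restriction of $p$ to the list, to which we add the identity. Then $\|p-\bar p\|_1\le s\theta$.

Run Algorithm 2 on this list, and take $c_i(P)=1/\tilde S_i$. By (10), $cS\ge e^{-1}$, and Lemma 4 applies with $\rho=\sigma$ to reference and channel shots. Define

$$K(y,z)=\mathbb E_w[cS\chi_y\chi_z],\qquad h(y)=\mathbb E_w[cS\chi_y\hat p]=\sum_{z\in\Sigma^n}K(y,z)p(z).$$

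Everywhere $|K(y,z)|\le\sqrt V$. Restricted to the list, $K\succeq\mu I$ by (6), and $\|h-K\bar p\|_\infty\le s\theta\sqrt V$.

For a random recorded probe, $K(y,z)$ is the mean of $G_{\delta,y+z}$ on a reference shot, and $h(y)$ is the mean of $G_{\delta,y}$ on a channel shot. Medians of means estimate all entries to accuracy $t$ from $O(Vt^{-2}\log(2k/\beta))$ shots, except with probability $\beta/3$. If $kt\le\mu/2$, the solution of $\tilde K\tilde p=\tilde h$ obeys

$$\|\tilde p-\bar p\|_1\le\frac{2k}\mu\big(2t+s\theta\sqrt V\big).$$

Take $t=\epsilon\mu/(16k)$ and $\theta$ as in (11). Then $\|\tilde p-p\|_1\le\epsilon$. ∎

## VII. Tail bounds

It remains to prove Lemma 4. The following estimate explains why every positive moment of the weight suffices.

**Lemma 5.** *Suppose that $\sum_{J\ni i}\rho_J|J|^\alpha\le2\gamma$ for all $i$. Let $A$ contain each $i$ independently with probability $\pi_i$. Then, for a constant $C_3=C_3(\gamma)$,*

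$$\mathbb E\,e^{8H_\rho(A)}\le\exp\Big(C_3\sum_i\pi_i^{1+\alpha}\Big).$$

*Proof.* For fixed numbers $0\le h_i\le h$, independence gives

$$\mathbb E\exp\Big(\sum_{i\in A}h_i\Big)\le\exp\Big(e^h\sum_i\pi_ih_i\Big). \tag{16}$$

Let $U$ be a uniformly random set of qubits, and let $I_J$ indicate that $J\cap A\cap U$ is nonempty. Suppose that $|J\cap A|\ge2$. For each element of $J\cap A$, the probability that it lies outside $U$ while another element lies inside is at least $1/4$. Hence, for every $A$,

$$H_\rho(A)\le4\,\mathbb E_U\sum_J\rho_JI_J\,|(J\cap A)\setminus U| .$$

By Jensen's inequality, it suffices to bound, uniformly in $U$,

$$\mathbb E_A\exp\Big(\sum_{i\in A\setminus U}h_i\Big),\qquad h_i=32\sum_{J\ni i}\rho_JI_J\le64\gamma .$$

The $h_i$ depend only on $A\cap U$, which is independent of $A\setminus U$. Put $D_J=\sum_{i\in J}\pi_i$ and $c_0=32e^{64\gamma}$. Conditioning on $A\cap U$ and applying (16) bounds the expectation by

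$$\mathbb E_A\exp\Big(c_0\sum_J\rho_JD_JI_J\Big).$$

For $D_J\ge1$, use $I_J\le1$. For $D_J<1$, use $I_J\le|J\cap A|$. The latter terms sum to at most $\sum_{i\in A}h'_i$, where

$$h'_i=c_0\sum_{J\ni i,\ D_J<1}\rho_JD_J\le2\gamma c_0 .$$

A second application of (16) gives

$$\mathbb E\,e^{8H_\rho(A)}\le\exp\Big(c_0e^{2\gamma c_0}\sum_J\rho_J\min(D_J,D_J^2)\Big).$$

Finally, $0<\alpha\le1$ and Hölder's inequality imply

$$\min(D_J,D_J^2)\le D_J^{1+\alpha}\le|J|^\alpha\sum_{i\in J}\pi_i^{1+\alpha}.$$

Summing against $\rho_J$ proves the lemma with $C_3=2\gamma c_0e^{2\gamma c_0}$. ∎

*Proof of Lemma 4.* Let $A$ and $A'$ be independent random sets, each containing $i$ independently with probability $3\delta_i/4$. The statistic can be written as

$$G_{\delta,y}=\mathbb E_A\Big[c(b_A)\chi_y(b_A)(-1)^{\sum_{i\in A}x_i}\Big].$$

In its square, the outcome signs on $A\cap A'$ cancel, and

$$c(b_A)c(b_{A'})=c(b_{A\triangle A'})\,c(b_{A\cap A'})^2 .$$

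Average over the outcome and apply (8) to $b_{A\triangle A'}$. Monotonicity of $H_\rho$ and Cauchy–Schwarz give

$$\mathbb E\,G_{\delta,y}^2\le e^B\,\mathbb E\Big[e^{2B|A\cap A'|}e^{4H_\rho(A\cup A')}\Big]\le e^B\Big(\mathbb E\,e^{4B|A\cap A'|}\Big)^{1/2}\Big(\mathbb E\,e^{8H_\rho(A\cup A')}\Big)^{1/2}.$$

The first expectation on the right is at most $\exp(e^{4B}\sum_i\delta_i^2)$, and $\delta_i^2\le\delta_i^{1+\alpha}$. Lemma 5 applies to the second with $\pi_i\le2\delta_i$. Therefore

$$\mathbb E\,G_{\delta,y}^2\le\exp\Big(B+\big(\tfrac12e^{4B}+2C_3\big)\sum_i\delta_i^{1+\alpha}\Big).$$

For a $k$-admissible probe, this is at most $k^{C_2}$ with $C_2$ depending only on $\alpha$ and $\gamma$. ∎

## VIII. Conclusion

Extensive entropy, unknown many-body errors and a constant rate of correlated SPAM errors do not together prevent efficient noise estimation. For sparse Pauli–Lindblad noise, any bounded positive moment of the weight per qubit, imposed on both the channel and the SPAM mechanisms, suffices for reconstruction in polynomial time. Random single-qubit measurements supply all the necessary data.

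Two limitations remain. First, we have not settled the endpoint $\alpha=0$. Theorem 2 locates the generators there, but the exponent in our bound for estimating their rates grows as $1/\alpha$. Whether a bounded rate per qubit alone allows polynomial-time estimation of every rate is open.

Second, these are asymptotic guarantees, and we have not tested the algorithm on device data. The exponent obtained from Lemma 5 is doubly exponential in $\gamma$, whereas Proposition 1 requires only linear growth. Narrowing that gap is the natural next step toward a practical protocol. It would also be useful to extend the method to noise on entangling gate layers, where some parameters cannot be separated from SPAM errors.
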